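# APPROXIMATION RATIOS OF RELAXATION METHODS FOR MATHEMATICAL PROGRAMS WITH STRONGLY MONOTONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for mathematical programs with equilibrium constraints (MPECs) are usually compared by the stationarity of their limit points. Here they are compared by the objective value they reach. We consider a nonnegative convex objective, a strongly monotone linear complementarity constraint, and a finite ratio $\kappa$ of two curvature constants. Suppose that the total complementarity gap is relaxed by a single inequality, the method starts at a solution of the convex relaxation, and each subproblem is solved to stationarity by a warm-started descent method. We prove that the limit is within a factor of the *global* minimum that tends to $1+\kappa$ as the parameter steps become small. The factor does not depend on the dimension, and no constraint qualification is needed. For every rational $\kappa>0$, any smaller factor is NP-hard to achieve, even for tracking objectives with polyhedral upper-level constraints. In contrast, the five schemes compared by Hoheisel, Kanzow, and Schwartz have unbounded ratio for $\kappa=250$ when the subproblem solver stays in the sublevel component of its starting point.

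**Key Words:** Complementarity constraints, Relaxation method, Global minimum, Approximation ratio, Hardness of approximation

**Mathematics Subject Classification:** 65K05, 68Q17, 90C26, 90C33

## 1 Introduction

This paper deals with the program

$$\min f(x,y)\quad\text{s.t.}\quad x\in X,\quad y\ge0,\quad w:=My+Nx+q\ge0,\quad y^Tw=0, \tag{1}$$

where $X\subseteq\mathbb R^n$ is nonempty, closed and convex, $f\ge0$ is convex and continuously differentiable, and $M\in\mathbb R^{l\times l}$ is positive definite, though not necessarily symmetric. This is a basic class of MPECs [15]. It contains, for example, discretized optimal control of the obstacle problem. Its feasible set consists of up to $2^l$ convex pieces.

A relaxation method enlarges this set by means of a parameter $t$. It solves the resulting programs locally for $t\downarrow0$, starting each solve from the previous solution. Hoheisel, Kanzow, and Schwartz [8] compared five such methods, due to Scholtes [21], Lin and Fukushima [14], Kadrani, Dussault, and Benchakroun [9], Steffensen and Ulbrich [22], and Kanzow and Schwartz [10]. Their theory ranks the methods by stationarity. In their experiments, however, the best function values came from the Scholtes scheme, which only guarantees C-stationarity.

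Later work has refined the local theory [11, 13] and extended the experiments [17]. The hope of finding a good local solution is an explicit motivation for using a homotopy [6]. This leads to the question studied here: how close to the global minimum does a relaxation method get, and which relaxation is best in this respect?

We answer it by means of the *gap relaxation*, which replaces $y^Tw=0$ by the single inequality $y^Tw\le t$. This variant of the Scholtes scheme is well known [19, 7]. Let $\alpha,\beta>0$ be such that $f+\alpha y^Tw$ is convex in $(x,y)$ and $\beta y^Tw-f$ is convex in $y$, and put $\kappa:=\beta/\alpha$. We show the following.

- Started at the convex relaxation and run with a descent solver, the gap relaxation reaches the global minimum up to a factor that tends to $1+\kappa$ for small parameter steps (Theorem 3.5). The same holds for a class of nonlinear bilevel programs.
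- For rational $\kappa$, no polynomial-time algorithm of any kind has a smaller factor unless P = NP. For quadratic $f$ and a polytope $X$, the number $1+\kappa$ is the exact threshold of approximability (Section 4).
- With a solver that is local in the sense of Definition 2.5, each of the five schemes from [8] can miss the minimum by a factor that grows like a power of $l$, although $\kappa=250$ is fixed (Theorem 5.2).

The closest earlier result that we know is due to Ahmad Ali, Deckelnick, and Hinze [1]. For the obstacle problem, they show that a stationary point is globally optimal if a certain multiplier ratio is at most a constant. Up to normalization, that constant is our $\alpha$. Their criterion is a posteriori and gives no information when it fails, which is the case that matters here. Approximation guarantees are known for special models such as network design [16, 5], whereas general linear programs with complementarity constraints are strongly inapproximable [18]. Deforming a convex problem gradually into a nonconvex one is an old idea [3]. We are not aware of an earlier a priori ratio for a relaxation method applied to (1).

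Section 2 fixes the assumptions and the model of a run. Section 3 proves the guarantee, and Section 4 its optimality. The five schemes are treated in Section 5, and Section 6 contains some final remarks.

We write $z=(x,y)$ and $a_+=\max\{a,0\}$. Norms are Euclidean, and quadratic forms are homogeneous but may be indefinite.

## 2 Preliminaries

### 2.1 The Problem Class

At no extra cost, we work with the more general program

$$\min f(z)\quad\text{s.t.}\quad z\in C,\quad P(z)=0, \tag{2}$$

where $C\subseteq X\times\mathbb R^l$ is closed and convex and $f,P:\mathbb R^n\times\mathbb R^l\to\mathbb R$ are continuously differentiable.

**Assumption 2.1**

(a) $P\ge0$ on $C$. For every $x\in X$ there is exactly one $y(x)$ with $(x,y(x))\in C$ and $P(x,y(x))=0$.

(b) $f$ is convex and nonnegative on the whole space. There are a quadratic form $B$ and a number $\alpha>0$ such that $P-B$ and $f+\alpha B$ are convex.

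(c) There are a positive definite quadratic form $Q$ on $\mathbb R^l$ and a number $\beta>0$ such that $P(x,\cdot)-Q$ and $\beta Q-f(x,\cdot)$ are convex for every $x\in X$.

We put

$$\kappa:=\beta/\alpha,\qquad F_0(x):=f(x,y(x)),\qquad f^*:=\inf_{x\in X}F_0(x).$$

For problem (1), we always take

$$C=\{z\mid x\in X,\ y\ge0,\ w\ge0\},\quad P=y^Tw,\quad B=y^TMy+y^TNx,\quad Q=y^TMy.$$

Then (a) holds because $M$ is positive definite, and $\alpha,\beta$ have the meaning given in the introduction. They exist, for instance, if $f$ is strongly convex with Lipschitz gradient.

**Example 2.2 (Tracking problems)** In (1), let

$$f=\|y-y_d\|^2+\mu\|x-x_d\|^2,\qquad y^TMy\ge m\|y\|^2,\qquad \chi:=\frac{\|N\|^2}{\mu m^2},$$

with $\mu,m>0$ and $N\ne0$. We may take $\beta=1/m$, and $f+\alpha B$ is convex if $\alpha^2\|N\|^2\le4\mu(1+\alpha m)$. For $\alpha=1/(\kappa m)$ this reads $\chi\le4\kappa(1+\kappa)$. Hence Assumption 2.1 holds with

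$$1+\kappa=\tfrac12\big(1+\sqrt{1+\chi}\big). \tag{3}$$

**Example 2.3 (Nonlinear bilevel programs)** Let $y(x)$ minimize $g(x,\cdot)$ over a nonempty closed convex set $Y$. Suppose that $g$ has an $L_g$-Lipschitz gradient and is $m$-strongly convex in $y$, and that $f\ge0$ is $\mu$-strongly convex with an $L_f$-Lipschitz gradient. Put $C=X\times Y$ and $P=g-v$, where $v(x):=\min_Yg(x,\cdot)$.

By Danskin's theorem, $v$ is continuously differentiable. Moreover, $v-\frac{L_g}2\|x\|^2$ is concave as an infimum of concave functions. Thus Assumption 2.1 holds with $B=-L_g\|z\|^2$, $Q=\frac m2\|y\|^2$, and $\kappa=2L_fL_g/(\mu m)$.

### 2.2 Relaxed Problems and Runs

For $t>0$, the gap relaxation of (2) is

$$\min f(z)\quad\text{s.t.}\quad z\in C,\quad P(z)\le t. \qquad R(t)$$

A feasible point $z$ is *stationary* for $R(t)$ with multiplier $\delta\ge0$ if

$$\delta(P(z)-t)=0,\qquad(\nabla f(z)+\delta\nabla P(z))^T(\tilde z-z)\ge0\quad\forall\tilde z\in C.$$

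For this or any other relaxation scheme, $F_t(x)$ denotes the minimum of $f(x,\cdot)$ over those $y$ for which $(x,y)$ is feasible for the relaxed problem. For $R(t)$, this is a convex program with a nonempty compact feasible set.

To speak about the limit of a method, we have to say what the subproblem solver does. Let $\{t_k\}\downarrow0$ be given.

**Definition 2.4** *A sequence $\{z^k\}$ is a* descent run *of the gap relaxation if $z^0$ minimizes $f$ over $C$, $P(z^0)\le t_0$, and each $z^{k+1}$ is stationary for $R(t_{k+1})$ with*

$$f(z^{k+1})\le F_{t_{k+1}}(x^k).$$

Thus the solver may return any stationary point that is no worse than the warm start obtained by keeping $x^k$ and adjusting $y$. A negative result needs a narrower notion, since Definition 2.4 also allows global solves.

**Definition 2.5** *A sequence $\{x^k\}$ is a* local run *of a relaxation scheme if $x^0$ minimizes $F_{t_0}$ over $X$ and each $x^{k+1}$ is a local minimizer of $F_{t_{k+1}}$ on the connected component of*

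$$\{x\in X\mid F_{t_{k+1}}(x)\le F_{t_{k+1}}(x^k)\}$$

*that contains $x^k$.*

## 3 Approximation Properties of the Gap Relaxation

Assumption 2.1 is in force throughout this section. The argument has two parts. First, the quantity $\sqrt f+\sqrt{\beta t}$ never increases along a run. Second, it can be compared with $f^*$ at the moment when the multiplier first exceeds $\alpha$.

### 3.1 A Monotone Quantity and the Existence of Multipliers

For $x\in X$, $y,e\in\mathbb R^l$ and all $s\in\mathbb R$, we have

$$0\le f(x,y+se)\le f(z)+s\nabla_yf(z)^Te+s^2\beta Q(e).$$

The discriminant of the right-hand side is therefore nonpositive. This gives

$$|\nabla_yf(z)^Te|\le2\sqrt{\beta f(z)Q(e)},\qquad\sqrt{f(x,y+e)}\le\sqrt{f(z)}+\sqrt{\beta Q(e)}. \tag{4}$$

The next lemma refines the familiar square-root error bound for strongly monotone problems.

**Lemma 3.1** *For every $x\in X$, the function $t\mapsto\sqrt{F_t(x)}+\sqrt{\beta t}$ is nondecreasing on $[0,\infty)$.*

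**Proof.** Let $0\le t'<t$, and let $y$ attain $F_t(x)$. If $P(x,y)\le t'$, there is nothing to prove. Otherwise put

$$e:=y-y(x),\qquad c:=Q(e),\qquad\pi(s):=P(x,y(x)+se).$$

The function $\pi(s)-cs^2$ is convex and vanishes at $0$. Hence

$$0\le\pi(s)\le s\pi(1)-s(1-s)c\qquad(0\le s\le1).$$

Dividing by $s$ and letting $s\downarrow0$ shows that $c\le\pi(1)$. Furthermore,

$$\big(\sqrt{\pi(1)}-(1-s)\sqrt c\big)^2-\big(s\pi(1)-s(1-s)c\big)=(1-s)\big(\sqrt{\pi(1)}-\sqrt c\big)^2\ge0.$$

It follows that $\sqrt{\pi(s)}\le\sqrt t-(1-s)\sqrt c$. Choose $s\in[0,1)$ with $\pi(s)=t'$. Then $(x,y(x)+se)$ is feasible for the parameter $t'$, and (4) yields

$$\sqrt{F_{t'}(x)}\le\sqrt{F_t(x)}+(1-s)\sqrt{\beta c}\le\sqrt{F_t(x)}+\sqrt{\beta t}-\sqrt{\beta t'}.\qquad\square$$

We next show that multipliers exist without any MPEC constraint qualification.

**Lemma 3.2** *Let $z$ be feasible for $R(t)$, $t>0$.*

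*(a) If $z$ is not stationary, there is a $d$ with $\nabla f(z)^Td<0$ such that $z+sd$ is feasible for all small $s>0$.*

*(b) If $z$ is stationary with multiplier $\delta$, then $\delta\sqrt t\le\sqrt{\beta f(z)}$.*

**Proof.** Both statements are clear if $P(z)<t$. Let $P(z)=t$ and $e:=y(x)-y\neq0$. Since $P(x,\cdot)-Q$ is convex,

$$\nabla_yP(z)^Te\le-t-Q(e)<0. \tag{5}$$

(a) It suffices to find $d\in C-z$ with $\nabla f(z)^Td<0$ and $\nabla P(z)^Td<0$. If there is none, separation in $\mathbb R^2$ gives $\lambda_0,\lambda_1\ge0$, not both zero, with

$$(\lambda_0\nabla f(z)+\lambda_1\nabla P(z))^Td\ge0\quad\forall d\in C-z.$$

By (5), $\lambda_0>0$. So $z$ is stationary, a contradiction.

(b) Stationarity, (5) and (4) imply

$$2\delta\sqrt{tQ(e)}\le\delta(t+Q(e))\le\nabla_yf(z)^Te\le2\sqrt{\beta f(z)Q(e)}.\qquad\square$$

Suppose that $R(t_0)$ contains a minimizer of $f$ over $C$. Then every local run of the gap relaxation, completed by optimal vectors $y^k$, is a descent run. Indeed, a direction as in (a) would give a segment from $x^{k+1}$ on which $F_{t_{k+1}}$ is strictly smaller, and this segment would lie in the same sublevel component.

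### 3.2 The Approximation Theorem

As long as the multiplier is at most $\alpha$, stationary points are global minimizers of $R(t)$. The following lemma controls the step in which this property may be lost. It needs neither uniqueness nor continuity of the multipliers.

**Lemma 3.3** *Let $z$ be stationary for $R(t)$ with multiplier $\delta\le\alpha$. Then $f(z)\le f^*$. If, in addition, $0<t'\le t$ and $z'$ is stationary for $R(t')$ with multiplier $\delta'>\alpha$, then $f(z')\ge f(z)$ and*

$$\sqrt{\alpha t'}\le\sqrt{f^*-f(z)}+\sqrt{f(z')-f(z)}. \tag{6}$$

**Proof.** It suffices to prove the statements with $f(\bar z)$ in place of $f^*$, where $\bar z$ is any feasible point of (2). The function

$$\Phi:=f+\delta P=(1-\tfrac\delta\alpha)f+\tfrac\delta\alpha(f+\alpha B)+\delta(P-B)$$

is convex, so $z$ minimizes it over $C$. Since $P(\bar z)=0$ and $P(z')=t'$, we obtain

$$\begin{aligned}
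0\le\bar\Delta&:=\Phi(\bar z)-\Phi(z)=f(\bar z)-f(z)-\delta t,\\
0\le\Delta'&:=\Phi(z')-\Phi(z)\le f(z')-f(z).
\end{aligned}$$

It remains to prove (6). Put $c:=-B(\bar z-z')$. For every $\rho\ge0$, the function

$$f+\rho P+(\alpha-\rho)B=(f+\alpha B)+\rho(P-B) \tag{7}$$

is convex. We distinguish two cases.

*Case 1: $c\le t'$.* Apply the gradient inequality to (7) with $\rho=\delta'$ at $z'$. By the stationarity of $z'$,

$$f(\bar z)\ge f(z')+\delta't'-(\delta'-\alpha)c\ge f(z')+\alpha t'\ge f(z)+\alpha t'.$$

This implies (6).

*Case 2: $c>t'$.* The convexity of (7) with $\rho=\delta$ gives, for $0<\lambda<1$,

$$\Phi(z)\le\Phi(\lambda\bar z+(1-\lambda)z')\le\lambda\Phi(\bar z)+(1-\lambda)\Phi(z')-\lambda(1-\lambda)(\alpha-\delta)c.$$

Hence $(\alpha-\delta)t'\le\bar\Delta/(1-\lambda)+\Delta'/\lambda$. The infimum of the right-hand side over $\lambda$ is $(\sqrt{\bar\Delta}+\sqrt{\Delta'})^2$. The triangle inequality in $\mathbb R^2$ now yields

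$$\sqrt{\alpha t'}\le\sqrt{\delta t'+\big(\sqrt{\bar\Delta}+\sqrt{\Delta'}\big)^2}\le\sqrt{\delta t'+\bar\Delta}+\sqrt{\Delta'}.$$

Since $\delta t'+\bar\Delta\le f(\bar z)-f(z)$, this gives (6). $\square$

**Remark 3.4** By the Cauchy–Schwarz inequality, $(\sqrt a+\sqrt{\beta t})^2\le(1+\kappa)(a+\alpha t)$ for all $a,t\ge0$. This is the source of the constant $1+\kappa$.

We can now state the main result.

**Theorem 3.5** *Let Assumption 2.1 hold, let $\{t_k\}\downarrow0$, and let $\{z^k\}$ be a descent run of the gap relaxation.*

*(a) If $t_{k+1}\ge\sigma t_k$ for all $k$, where $\sigma\in(0,1)$ and $\eta:=\sigma^{-1/2}-1<1/(1+\kappa)$, then*

$$\limsup_{k\to\infty}F_0(x^k)\le\frac{1+\kappa}{\big(1-\sqrt{(1+\kappa)\eta}\big)^2}\,f^*.$$

*(b) If $f(z^{k+1})\le(1+\varepsilon)f(z^k)$ for all $k$ and some $\varepsilon>0$, then*

$$\limsup_{k\to\infty}F_0(x^k)\le(1+\kappa)\big(1+\sqrt{2\varepsilon}\big)^2f^*.$$

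*Every accumulation point $z^*$ of the run is feasible for* (2)*, and $f(z^*)$ obeys the same bounds.*

**Proof.** Put $f_k:=f(z^k)$ and $E_k:=\sqrt{f_k}+\sqrt{\beta t_k}$. Since $F_{t_k}(x^k)\le f_k$, Lemma 3.1 and the descent condition give

$$E_{k+1}\le E_k. \tag{8}$$

Lemma 3.1 also gives $F_0(x^k)\le E_k^2$. Accumulation points are feasible by continuity, and $f_k\le E_k^2$. It therefore suffices to bound $\lim E_k$.

Choose multipliers $\delta_k$ with $\delta_0=0$. If $\delta_k\le\alpha$ for all $k$, then $f_k\le f^*$ by Lemma 3.3, and $\lim E_k^2\le f^*$. Otherwise there is a $k$ with $\delta_k\le\alpha<\delta_{k+1}$. Put

$$A:=\sqrt{f^*-f_k},\qquad D:=\sqrt{f_{k+1}-f_k}.$$

By (6),

$$\sqrt{f_{k+1}+\alpha t_{k+1}}\le\big\|(\sqrt{f_k},0,A)+(0,D,D)\big\|\le\sqrt{f^*}+\sqrt2\,D.$$

Remark 3.4 therefore implies

$$E_{k+1}\le\sqrt{1+\kappa}\,\big(\sqrt{f^*}+\sqrt2\,D\big). \tag{9}$$

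In case (b), we have $D^2\le\varepsilon f_k\le\varepsilon f^*$, and the assertion follows from (8) and (9).

In case (a), inequality (8) gives $\sqrt{f_{k+1}}-\sqrt{f_k}\le\eta\sqrt{\beta t_{k+1}}$. Hence

$$D^2\le2\eta\sqrt{f_{k+1}}\sqrt{\beta t_{k+1}}\le\tfrac\eta2E_{k+1}^2.$$

Inserting this into (9), we get $\big(1-\sqrt{(1+\kappa)\eta}\big)E_{k+1}\le\sqrt{(1+\kappa)f^*}$. In view of (8), this completes the proof. $\square$

The condition in (b) can be tested during the run without knowing $\alpha$ or $\beta$. If a path of stationary points is followed exactly, both the discretization loss and the descent condition disappear. The path may even contain saddle points.

**Corollary 3.6** *Let $z(t)$, $0<t\le t_0$, be a locally Lipschitz curve of stationary points of $R(t)$ such that $z(t_0)$ minimizes $f$ over $C$. Then $\limsup_{t\downarrow0}F_0(x(t))\le(1+\kappa)f^*$.*

**Proof.** Put $\varphi(t):=f(z(t))$. Let $t'<t$, and let $\delta'$ be a multiplier of $z(t')$. Since $f+\delta'(P-B)$ is convex, stationarity gives

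$$\varphi(t')-\varphi(t)\le\delta'\big(t-t'-B(z(t)-z(t'))\big).$$

The term with $B$ is locally $O((t-t')^2)$. By Lemma 3.2(b), we therefore have $-\varphi'(t)\le\sqrt{\beta\varphi(t)/t}$ almost everywhere. So $\sqrt{\varphi(t)+\varepsilon}+\sqrt{\beta t}$ is nondecreasing for every $\varepsilon>0$, and hence for $\varepsilon=0$.

The proof of Theorem 3.5 uses the descent condition only through (8). We may thus apply it to $t_k=\sigma^kt_0$ and let $\sigma\uparrow1$. $\square$

For illustration, consider the tracking problem for the obstacle problem on the unit square, with arbitrary closed convex control constraints. Let $M$ be the five-point Laplacian with mesh size $h\le1/10$, and let $N=-I$. Then $m=8h^{-2}\sin^2(\pi h/2)\ge19.5$. By (3), the ratio $1+\kappa$ is at most $1.07$, $1.46$ and $3.12$ for $\mu=10^{-2}$, $10^{-3}$ and $10^{-4}$, respectively. These bounds hold for every obstacle, every target and every such mesh.

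Finally, the gap relaxation keeps the stationarity guarantee of the Scholtes scheme. The argument is the standard one, cf. [21, 8], with Lemma 3.2(b) taking the place of a constraint qualification.

**Proposition 3.7** *For problem* (1) *with polyhedral $X$, every accumulation point $z^*$ of a descent run is C-stationary. That is, with $N_X$ denoting the normal cone,*

$$\nabla f(z^*)\in\sum_i\gamma_i\nabla y_i+\sum_i\nu_i\nabla w_i-N_X(x^*)\times\{0\}$$

*for some $\gamma,\nu$ with $\gamma_iy_i^*=\nu_iw_i^*=0$ and $\gamma_i\nu_i\ge0$ for all $i$.*

**Proof.** Pass to a subsequence converging to $z^*$, so that eventually $N_X(x^k)\subseteq N_X(x^*)$. Let $u^k,v^k\ge0$ be the multipliers of $y\ge0$ and $w\ge0$. Then $\nabla f(z^k)$ satisfies the inclusion with $\gamma^k=u^k-\delta_kw^k$ and $\nu^k=v^k-\delta_ky^k$, and

$$\gamma_i^k\nu_i^k=u_i^kv_i^k+\delta_k^2y_i^kw_i^k\ge0.$$

If $y_i^*>0$, then eventually $|\gamma_i^k|\le\delta_kt_k/y_i^k$, which tends to zero by Lemma 3.2(b). Likewise $\nu_i^k\to0$ if $w_i^*>0$. Drop these terms, and pass to a subsequence on which each pair $(\gamma_i^k,\nu_i^k)$ keeps its sign. The remaining terms lie in a fixed finitely generated cone, which is closed. $\square$

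## 4 Optimality of the Ratio

We do not claim that a descent run takes polynomial time. If $\alpha$ is known, however, the same ratio is available in polynomial time.

**Proposition 4.1** *Let* (1) *satisfy Assumption 2.1, with rational data, quadratic $f$, a polytope $X$, and a given rational $\alpha$. Then a feasible point of value at most $(1+\kappa)f^*$ can be computed in polynomial time.*

**Proof.** Compute a minimizer $z$ of $f+\alpha P$ over $C$, and then $y(x)$. Both tasks are convex quadratic programs and take polynomial time [12]. By Lemma 3.1 and Remark 3.4,

$$F_0(x)\le\big(\sqrt{f(z)}+\sqrt{\beta P(z)}\big)^2\le(1+\kappa)(f(z)+\alpha P(z))\le(1+\kappa)f^*.\qquad\square$$

For the converse we use the label cover problem. An instance consists of a bipartite graph $(U,V,E)$ in which all vertices of $U$ have the same positive degree, a finite label set $\mathcal A$, and maps $\pi_{uv}:\mathcal A\to\mathcal A$ for $uv\in E$. A labeling $\ell:U\cup V\to\mathcal A$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges satisfied by one labeling. The PCP theorem and parallel repetition give the following.

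**Theorem 4.2 ([2, 20])** *For every $\varepsilon>0$ there is a label set $\mathcal A$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\varepsilon$.*

We encode labels by orthogonal functions, a device known from hardness proofs for norm maximization, see, e.g., [4]. The exact constant comes from a suitable choice of their bias.

**Theorem 4.3** *Let $\kappa>0$ be rational, $\mu:=1/(4\kappa(1+\kappa))$, and $1\le\rho<1+\kappa$. Given a rational polytope $X\subseteq\mathbb R^l$ containing the origin, it is NP-hard to approximate*

$$\min\ \sum_{i=1}^l(y_i-1)^2+\mu\|x\|^2\quad\text{s.t.}\quad x\in X,\quad y\ge0,\quad y-x\ge0,\quad y^T(y-x)=0 \tag{10}$$

*within the factor $\rho$. Every such problem satisfies Assumption 2.1 with the given $\kappa$.*

**Proof.** The last statement is Example 2.2 with $\chi=1/\mu$. Note that $y(x)=x_+$. Put

$$b:=\frac1{2(1+\kappa)},\qquad r:=\frac1{\mu+b}.$$

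Since $\mu+b=\frac{1+2\kappa}{4\kappa(1+\kappa)}$ and $b(1-b)=\frac{1+2\kappa}{4(1+\kappa)^2}$, we have

$$rb(1-b)=\frac\kappa{1+\kappa}. \tag{11}$$

Fix $\varepsilon>0$ with $1-2r\sqrt\varepsilon>\rho/(1+\kappa)$, and take an instance as in Theorem 4.2.

Write $b=j/J$ with positive integers $j,J$. Let $\mathbb E$ denote the average over $\omega\in W:=\{1,\dots,J\}^{\mathcal A}$, a set of constant size. For $a\in\mathcal A$, define $\zeta_a(\omega):=b-1$ if $\omega_a\le j$, and $\zeta_a(\omega):=b$ otherwise. These functions are independent with mean zero, and $\mathbb E\zeta_a^2=b(1-b)$.

Consider all vectors $p=(p_u(a))_{u\in U,a\in\mathcal A}\ge0$ with the following two properties:

- $\sum_ap_u(a)\le1$ for every $u\in U$;
- for every $v\in V$ and $a'\in\mathcal A$, the number $\bar p_v(a'):=\sum_{a:\pi_{uv}(a)=a'}p_u(a)$ is the same for all neighbors $u$ of $v$.

Let $l:=|U||W|$, and let $X$ be the set of the corresponding vectors

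$$x_{u,\omega}=r\sum_ap_u(a)\zeta_a(\omega).$$

By orthogonality, $p_u(a)=\mathbb E[x_{u,\omega}\zeta_a(\omega)]/(rb(1-b))$. Hence $X$ is a polytope containing $0$, and a description by linear equations and inequalities in $x$ can be computed in polynomial time.

*Suppose that the instance has value $1$.* Let $p_u$ be the indicator of the label of $u$ in a labeling that satisfies all edges. Then a fraction $1-b$ of the entries of $x$ equals $rb$, and the others equal $-r(1-b)$. By (11),

$$\frac{f^*}l\le1-2rb(1-b)+r^2b^2(1-b)+\mu r^2b(1-b)=1-rb(1-b)=\frac1{1+\kappa}.$$

*Suppose that the instance has value at most $\varepsilon$.* Let $x\in X$ correspond to $p$. Give each $u$ a label that maximizes $p_u$. Give each $v$ a random label, choosing $a'$ with probability at least $\bar p_v(a')$. The edge $uv$ is then satisfied with probability at least

$$\max_ap_u(a)\ge\sum_ap_u(a)^2.$$

Since all $u$ have the same degree, the average of $\sum_ap_u(a)^2$ over $u$ is at most $\varepsilon$. By orthogonality, $\|x\|^2\le r^2\varepsilon l$. Therefore

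$$F_0(x)\ge l-2\sum_i|x_i|\ge l\,(1-2r\sqrt\varepsilon)>\frac{\rho\,l}{1+\kappa}.$$

An approximation within the factor $\rho$ thus distinguishes the two cases. $\square$

## 5 Comparison with the Pairwise Relaxation Schemes

The five schemes from [8] relax each complementarity condition separately. They all have the following form.

**Definition 5.1** *A* pairwise scheme *replaces the conditions $y_i\ge0$, $w_i\ge0$, $y_iw_i=0$ by $(y_i,w_i)\in t\Omega$, where $\Omega\subseteq\mathbb R^2$ is closed. We require that*

$$\psi(s):=\max\{a+b\mid(a,b)\in\Omega,\ a-b=s\}$$

*is well defined and convex, and that $\max\{|s|,c_0\}\le\psi(s)\le|s|+c_1$ for some $c_0>0$ and $c_1\ge1$.*

We write the Scholtes constraint as $y_iw_i\le t^2$, which only renames the parameter. For this scheme and the one by Lin and Fukushima, $\psi(s)=\sqrt{s^2+4}$. For the schemes by Kadrani et al. and by Kanzow and Schwartz, $\psi(s)=|s|+2$. For the scheme by Steffensen and Ulbrich, $\psi$ is their positive convex smoothing of $|s|$.

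**Theorem 5.2** *Fix a pairwise scheme and $\sigma\in(0,1)$. There are $c,\gamma>0$ and problems* (1) *with arbitrarily large $l$, with $M=I$, a polytope $X$, a convex piecewise quadratic $f$, $f^*>0$, and $\kappa=250$, that have the following property. If $t_0\ge1$, $\{t_k\}\downarrow0$ and $t_{k+1}\ge\sigma t_k$, then every local run is eventually equal to a point $x^*$ with*

$$F_0(x^*)\ge c\,l^\gamma f^*.$$

The example is a chain of blocks whose complementarity conditions take effect one after another. Each block is pushed onto its expensive branch and then drags the next, larger block along.

**Proof.** *Step 1: the instance.* Fix $K\ge1$ and an integer $\Lambda\ge110c_1/(\sigma c_0)$. Put

$$\varepsilon:=\tfrac1{250},\qquad h_i:=1.1^i,\qquad n_i:=\Lambda^i.$$

For $x\in\mathbb R^K$, write $s_i:=x_i/h_i$ and $s_0:=1.9$. Let

$$X:=\{x\mid0.8\,s_{i-1}\le s_i\le s_{i-1},\ i=1,\dots,K\}.$$

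Block $i$ consists of $n_i^2$ pairs $(y_{ij},w_{ij})$ with $w_{ij}:=y_{ij}-(x_i-h_i)/n_i$. The objective is

$$f:=\varepsilon\|x\|^2+\sum_{i=1}^K\Big(h_i-\frac1{n_i}\sum_j(y_{ij}+w_{ij})\Big)_+^2.$$

With $Y_i:=\sum_jy_{ij}/n_i$, we have $Y_i^2\le\sum_jy_{ij}^2$ and $B=\|y\|^2-\sum_ix_iY_i$. Moreover, the $i$th bracket depends on $y$ only through $-2Y_i$. Hence Assumption 2.1 holds with $\alpha=4\varepsilon$ and $\beta=4$, so $\kappa=250$.

Since $\psi$ is convex and coercive, one of $\psi(s)$ and $\psi(-s)$ is nondecreasing for $s\ge0$. Changing the sign of $x_i-h_i$ in the definition of $w_{ij}$ exchanges the two and does not affect $\alpha$ or $\beta$. So we may assume that $\psi$ is nondecreasing on $[0,\infty)$.

*Step 2: the reduced objective.* It is optimal to make each $y_{ij}+w_{ij}$ as large as possible. With $\rho_i:=n_it/h_i$, this gives

$$F_t(x)=\sum_{i=1}^Kh_i^2\big(\varepsilon s_i^2+\varphi_i(s_i)\big),\qquad\varphi_i(s):=\Big(1-\rho_i\psi\Big(\frac{s-1}{\rho_i}\Big)\Big)_+^2.$$

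In particular, $F_t$ is continuous on the compact set $X$, so local runs exist. Each $\varphi_i$ is nonincreasing on $[1,\infty)$. On $[0,2]$ it is at most $(1-|s-1|)^2$, which is the corresponding term of $F_0$.

Call block $i$ *dormant* if $c_0\rho_i\ge1$. Then $\varphi_i\equiv0$. Call it *sharp* if $c_1\rho_i\le0.01$. In that case the convex function $d\mapsto\rho_i\psi(d/\rho_i)$ lies between $|d|$ and $|d|+0.01$. On $[0.25,0.9]$ it is therefore at most $0.91$ and has right derivative at least $0.96$. So a sharp block satisfies

$$\varphi_i(1.25)\ge0.74^2>0.54,\qquad\varphi_i'(s+)\le-2\cdot0.09\cdot0.96<-0.17\quad(1.25\le s\le1.9). \tag{12}$$

Summing two geometric series, we also have, for every $j$,

$$\sum_ih_i^2\,0.8^{2(i-j)_+}\le9.2\,h_j^2. \tag{13}$$

*Step 3: an invariant.* At $t_k$, the sharp blocks are $1,\dots,p$ for some $p\ge0$. By the choice of $\Lambda$, all blocks $i\ge p+2$ are still dormant at $t_{k+1}$. We claim that $x^k$ satisfies

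$$s_i=1.9\quad(i\le p),\qquad s_i=0.8\,s_{i-1}\quad(i\ge p+2). \tag{14}$$

At $t_0$ all blocks are dormant. Thus $x^0$ is given by $s_i=1.9\cdot0.8^i$, and (14) holds.

Assume (14) for $x^k$, and let $F:=F_{t_{k+1}}$. Suppose first that $p\ge1$, and put $S:=\sum_{i<p}h_i^2\varphi_i(1.9)$. If block $p+1$ exists, then $s_{p+1}\ge1.52$. So (13) and (14) give

$$F(x^k)\le S+h_p^2\big(0.1^2+1.21\cdot0.48^2+1.21\cdot9.2\cdot1.9^2\varepsilon\big)<S+0.46\,h_p^2.$$

On the other hand, every $x\in X$ with $s_p=1.25$ has $F(x)\ge S+0.54\,h_p^2$, by (12) and the monotonicity of the $\varphi_i$. Hence $s_p>1.25$ on the whole sublevel component of $x^k$. For $p=0$ this is trivial.

From now on, let $s$ belong to $x^{k+1}$. Then $s_p>1.25$ and $s_i\ge1$ for all $i\le p+1$. Since the other blocks are dormant, increasing any $s_i$ does not increase $\varphi_i$.

Suppose that block $j$ is sharp at $t_{k+1}$ and $1.25\le s_j<1.9$. For small $u\ge0$, the point

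$$s_i(u):=\max\{s_i,\ (s_j+u)\,0.8^{(i-j)_+}\}$$

satisfies the constraints of $X$. Only coordinates with $s_i=s_j\,0.8^{(i-j)_+}$ move. By (12) and (13), the right derivative of $F$ along this segment is at most

$$h_j^2\,(2\cdot1.9\cdot9.2\,\varepsilon-0.17)<0.$$

This contradicts the choice of $x^{k+1}$.

Taking $j=p$ when $p\ge1$, we conclude that $s_i=1.9$ for $i\le p$. If block $p+1$ has become sharp, then $s_{p+1}\ge1.52$, and the same argument gives $s_{p+1}=1.9$. Finally, the dormant coordinates $i\ge p+2$ equal their smallest admissible values $0.8^{i-p-1}s_{p+1}$, since otherwise moving towards these values would decrease $F$. This proves (14) for $x^{k+1}$.

*Step 4: the ratio.* For large $k$ all blocks are sharp, so $x^k=x^*$ with $s_i=1.9$ for all $i$. Thus

$$F_0(x^*)\ge(0.01+3.61\varepsilon)\,1.21^K,\qquad f^*\le F_0(x^0)\le3.61(1+\varepsilon)\sum_{i\ge1}0.88^{2i}<12.5.$$

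Hence $F_0(x^*)\ge1.21^Kf^*/600$. Since $l\le2\Lambda^{2K}$, the assertion follows. $\square$

The point $x^*$ is a strict local minimizer of $F_0$ on $X$, because $F_0$ decreases in every $s_i$ near the upper bound $1.9$. So local optimality alone gives no bound in terms of $\kappa$. The guarantee of Theorem 3.5 comes from the path that the gap relaxation takes.

The two schemes with M-stationary limits can lose already with a single pair.

**Example 5.3** Let $l=1$, $X=[-1,1]$, $w=y-x$, and $f=(y-1)^2+\mu(x+e)^2$ with a small $e>0$. For the schemes by Kadrani et al. and by Kanzow and Schwartz,

$$F_t(x)=(1-t)^2+\mu(x+e)^2\qquad(x<0,\ t\le1).$$

The local run with $t_0=1$ therefore stays at $x=-e$. Its limit is strongly stationary and has value $1$, whereas $f^*=\mu(1+e)^2/(1+\mu)$. As $e\downarrow0$, the ratio tends to $1+1/\mu=(1+2\kappa)^2$, with $\kappa$ from (3).

For $l=1$, the Scholtes scheme coincides with the gap relaxation. So Theorem 3.5 applies to it, with the bound $1+\kappa$ in the limit of small steps.

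Table 1 summarizes the comparison. Its first row quotes [8], under the constraint qualifications stated there, and Proposition 3.7.

| Relaxation | Gap | Scholtes, Lin–Fukushima, Steffensen–Ulbrich | Kadrani et al., Kanzow–Schwartz |
|---|---|---|---|
| Limit points | C-stationary | C-stationary | M-stationary |
| Worst-case ratio of local runs, as $\sigma\uparrow1$ | at most $1+\kappa$ | unbounded for $\kappa=250$ | unbounded for $\kappa=250$ |

Table 1: Stationarity and approximation ratio of the relaxation methods

## 6 Final Remarks

For convex objectives and strongly monotone linear complementarity constraints, a classical relaxation combined with a local solver attains, in the limit of small steps, the best ratio that any polynomial-time algorithm can guarantee unless P = NP. None of the five pairwise schemes shares this property. In particular, the stationarity of the limit points does not predict the worst-case quality of the solutions.

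These are worst-case statements. The exponent $\gamma$ in Theorem 5.2 is small, and the theorem does not predict the ranking on a given test collection. Theorem 4.3 uses general polyhedral constraints on $x$, so better ratios may be possible when $X$ is a box or the whole space. We leave this question open, together with the smallest $\kappa$ for which the pairwise schemes have unbounded ratio.
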